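# Deep-Relative-Trust Diffusion Learns Sparse Models: Implicit Bias and an Exponential Gain in Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep-relative-trust (DRT) diffusion combines neighboring models with weights that depend on the layer and on the current iterates. Li, Fainman and Vlaski suggested from experiments that it favors minimizers that generalize better. We identify this bias and prove that it can be decisive. For general smooth models, we derive the small-step-size dynamics along a manifold of minimizers. The DRT weights convert disagreement between agents into a preconditioned descent on the logarithm of the product of the layer norms. We then study Gaussian linear regression with $L$ layers of $m$ parameters, of which $r$ are active with comparable norms. On a fixed network, with a suitable stabilizing constant and no explicit regularizer, DRT diffusion learns the target from $O(r(m+\log L))$ inputs in polynomially many steps. Diffusion needs $\Omega(mL)$ inputs if its weights lose their dependence on either the layer or the iterates.

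## I. Introduction

Let $K$ agents, connected by a graph, train copies of a model with $L$ layers. Write $w=\mathrm{col}\{w^{(p)}\}_{p=1}^L\in\mathbb R^d$ for the parameters, $J_k$ for the risk of agent $k$, and $\mathcal N_k\ni k$ for its neighborhood. A diffusion strategy [2] with layer-wise weights takes the form

$$
\psi_{k,i}=w_{k,i-1}-\mu\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\qquad
w_{k,i}^{(p)}=\sum_{\ell\in\mathcal N_k}a^{(p)}_{\ell k,i}\,\psi^{(p)}_{\ell,i}. \tag{1}
$$

Here $s_{k,i}$ is gradient noise, and the weights are nonnegative and sum to one over $\ell$. Classical diffusion uses one fixed matrix. DRT diffusion [1] computes the weights from the iterates, using the deep relative trust distance of [3]. The authors of [1] observed smaller generalization gaps and left their explanation open.

An explanation is not apparent from (1), since the combination step only averages nearly identical models. The mechanism we find is that DRT slightly prefers, layer by layer, the neighbor of smaller norm. The weights are therefore correlated with the noise being averaged. This produces a drift of order $\mu^2$ per step, governed by

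$$
R(w)=\sum_{p=1}^L\log\big(\|w^{(p)}\|^2+\kappa\big), \tag{2}
$$

where $\kappa$ is the stabilizing constant of DRT. For $\kappa=0$, the quantity $e^{R/2}$ is the product of layer norms that appears in capacity bounds for deep networks [4]. Theorem 1 describes the resulting dynamics for general smooth models. Theorems 2 and 3 show that the drift can reduce the sample complexity from $\Omega(d)$ to $O(\log d)$, and that both kinds of adaptivity in the weights are necessary for this.

Earlier accounts of implicit regularization in distributed training rest on sharpness. They cover fixed mixing matrices [5], scheduled scalar consensus strengths [6] and local SGD [7]. The sparse-recovery theorem for label-noise SGD in [8] also rests on sharpness, and needs a nonlinear parameterization. Our separation holds for a quadratic loss, where all minimizers are equally sharp. Sparse diffusion algorithms such as [9] handle that setting by adding a penalty. To our knowledge, no exponential gain was previously known to arise there from the combination weights alone.

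We borrow the reduction to a manifold from Katzenberger [10] and Li, Wang and Arora [8]. The fact that reweighting moves a mean by a covariance is Price's identity [11], which also underlies consensus-based optimization [12]. Logarithmic penalties such as (2) are classical in sparse recovery [13], [14]. They are nonconvex, so identifying the penalty does not by itself give recovery. The closest trajectory guarantee we know [15] requires the nonconvexity to be small relative to the inverse of the initial error. Our regime is the opposite one, and Lemma 4 supplies the global analysis it needs.

## II. DRT Diffusion

Fix base weights $c_{\ell k}$, a clipping level $N$, and $\kappa>0$. For $\ell\in\mathcal N_k\setminus\{k\}$, the rule of [1] forms the scores

$$
t^{(p)}_{\ell k}=c_{\ell k}\,
\frac{2^{L+1}\prod_{p'=1}^L\Big(1+\frac{\|\psi_k^{(p')}-\psi_\ell^{(p')}\|^2}{\|\psi_\ell^{(p')}\|^2+\kappa}\Big)}
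{\|\psi_\ell^{(p)}\|^2+\|\psi_k^{(p)}-\psi_\ell^{(p)}\|^2+\kappa}. \tag{3}
$$

For each $k$ and $p$, the scores are capped at $N$ times the smallest one. Agent $k$ assigns itself $c_{kk}/(|\mathcal N_k|-1)$ times their sum, and then normalizes. Its own weight is thus the constant $a_{kk}=c_{kk}/(c_{kk}+|\mathcal N_k|-1)$. We evaluate (3) at the vectors $\psi_{\ell,i}$ being combined. Evaluation at $w_{\ell,i-1}$ is treated after Lemma 3.

**Assumption 1 (Network).** The matrix $[c_{\ell k}]$ is primitive, with $c_{\ell k}>0$ exactly when $\ell\in\mathcal N_k$. Some agent has at least two neighbors other than itself. For each $k$, $\max_\ell c_{\ell k}<N\min_\ell c_{\ell k}$, where $\ell$ ranges over $\mathcal N_k\setminus\{k\}$.

This holds for Metropolis weights on any connected undirected graph with $K\ge3$, with the choice $N=2K$ of [1].

Call a combination rule *smooth* if its weights are smooth functions of the iterates near consensus, and at consensus they equal one fixed primitive matrix $A=[a_{\ell k}]$ for all layers. DRT is smooth, because clipping is inactive near consensus and the scores at consensus are proportional to $c_{\ell k}$.

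Let $\phi$ be the probability vector with $A\phi=\phi$, and set

$$
Q=A^\top-\mathbf 1\phi^\top,\qquad J=\sum_k\phi_kJ_k .
$$

The spectral radius of $Q$ is less than one. For DRT, let $q_k\in\mathbb R^K$ be the probability vector with entries $a_{\ell k}/(1-a_{kk})$ for $\ell\ne k$ and zero at $k$. Define

$$
\Lambda=\sum_k\phi_k(1-a_{kk})\big(\mathrm{diag}(q_k)-q_kq_k^\top\big),\qquad
\gamma_k=\sum_{j\ge0}\big[(Q^j)^\top\Lambda Q^j\big]_{kk},\qquad \gamma=\sum_k\gamma_k . \tag{4}
$$

Since $\Lambda\succeq0$, we have $\gamma_k\ge0$, and Assumption 1 gives $\gamma\ge\operatorname{tr}\Lambda>0$. On a regular graph with Metropolis weights, $a_{kk}\le1/7$ and $\|q_k\|^2\le1/2$, so $\gamma\ge3/7$ for every $K$.

## III. Convergence Analysis

All agents start at the same point $w_0$. Their risks may differ.

**Assumption 2 (Risks and gradient noise).** Each $J_k$ is $C^\infty$. Given the past, the vectors $s_{k,i}$ have zero mean, are pairwise uncorrelated, and have covariances $\Sigma_k(w_{k,i-1})$, with $\Sigma_k$ smooth. The norm of $s_{k,i}$ is bounded by a continuous function of $w_{k,i-1}$.

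**Assumption 3 (Manifold of minimizers).** $\Gamma$ is a smooth manifold of local minimizers of $J$, on which the rank of $\nabla^2J$ equals the codimension of $\Gamma$. An open set $U\supset\Gamma\cup\{w_0\}$ is invariant under the gradient flow of $J$. From each $w\in U$, this flow converges to a point $\Phi(w)\in\Gamma$.

Assumption 3 is the setting of [7], [8]. Under it, $\Phi$ is smooth on $U$ [16] and $\partial\Phi\,\nabla J=0$. For $w\in\Gamma$, the Jacobian $\partial\Phi(w)$ is the orthogonal projection onto the tangent space [8, Lemma 4.3].

### A. Network Centroid

The centroid in [1] uses weights that depend on future combination matrices. We use the fixed vector $\phi$, which makes the correlation between weights and noise explicit:

$$
w_{c,i}=\sum_k\phi_kw_{k,i},\qquad e_{k,i}=\frac{w_{k,i}-w_{c,i}}{\mu},\qquad s_{c,i}=\sum_k\phi_ks_{k,i}.
$$

We write $K$-tuples of vectors as $K\times d$ matrices, and $G(w)$ for the matrix with rows $\nabla J_k(w)$. Define

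$$
\Xi^{(p)}(w;v)=\sum_{k,\ell}\phi_k\,\frac{d}{d\epsilon}\Big|_{\epsilon=0}a^{(p)}_{\ell k}(\mathbf 1w^\top+\epsilon v)\;v^{(p)}_\ell, \tag{5}
$$

$$
F(w,e,s)=\Xi\big(w;\,e-G(w)-s\big)-\sum_k\phi_k\nabla^2J_k(w)e_k .
$$

The term $\Xi$ is quadratic in $v$, and it vanishes for classical diffusion.

**Lemma 1 (One-step expansion).** Consider a smooth rule under Assumption 2. Let $i_{\mathcal K}$ be the first time that $w_{c,i}$ leaves a given compact set $\mathcal K$. For small $\mu$ and $1\le i\le i_{\mathcal K}$, we have $e_i=O(1)$ and, with $w=w_{c,i-1}$,

$$
e_i=Q\big(e_{i-1}-G(w)-s_i\big)+O(\mu), \tag{6}
$$

$$
w_{c,i}=w-\mu\big(\nabla J(w)+s_{c,i}\big)+\mu^2F(w,e_{i-1},s_i)+O(\mu^3). \tag{7}
$$

The constants are deterministic and independent of $i$.

*Proof.* See Appendix A. ∎

### B. Network Disagreement and Drift

The disagreement equilibrates much faster than the centroid moves. For fixed $w$, let $s,s^1,s^2,\dots$ be independent Gaussian matrices with independent rows $\mathcal N(0,\Sigma_k(w))$, and put

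$$
e=-\sum_{j\ge1}Q^j\big(G(w)+s^j\big),\qquad v=e-G(w)-s . \tag{8}
$$

Write $\mathbb E_w$ for the corresponding expectation. Only its first two moments will matter. The mean of $v$ is $\bar v=-(I-Q)^{-1}G(w)$.

**Lemma 2 (Averaging).** In the setting of Lemma 1, let $f(w,e,s)$ be a polynomial of degree at most two in $(e,s)$, with coefficients smooth near $\mathcal K$. Put $\bar f(w)=\mathbb E_wf(w,e,s)$. For every $T>0$,

$$
\mathbb E\max_{j\le \min(i_{\mathcal K},\,T/\mu^2)}\Big\|\mu^2\sum_{i=1}^{j}\big(f(w_{c,i-1},e_{i-1},s_i)-\bar f(w_{c,i-1})\big)\Big\|=O(\mu).
$$

*Proof.* See Appendix B. ∎

The effective second-order drift is therefore

$$
b(w)=\mathbb E_wF=b_0(w)+\mathbb E_w\Xi(w;v),\qquad b_0(w)=-\sum_k\phi_k\nabla^2J_k(w)\,(Q\bar v)_k . \tag{9}
$$

The term $b_0$ is the heterogeneity bias that is already present with fixed weights (compare [17]). The second term is due to adaptivity.

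**Lemma 3 (Drift of DRT).** Under Assumption 1,

$$
\mathbb E_w\Xi^{(p)}=-D^{(pp)}(w)\,\nabla_{w^{(p)}}R(w),\qquad
D(w)=\sum_k\gamma_k\Sigma_k(w)+\bar v^\top\Lambda\bar v\succeq0, \tag{10}
$$

where $D^{(pp)}$ is the diagonal block of $D$ for layer $p$.

*Proof.* Substitute $\psi_\ell=w+\epsilon v_\ell$ in (3). All squared differences are $O(\epsilon^2)$. Hence the derivative of $\log t^{(p)}_{\ell k}$ at $\epsilon=0$ is $\lambda_\ell=-\langle\nabla_{w^{(p)}}R,v_\ell^{(p)}\rangle$. The self-weight is constant, and for $\ell\ne k$ the derivative of $a^{(p)}_{\ell k}$ is

$$
(1-a_{kk})\,[q_k]_\ell\,\big(\lambda_\ell-q_k^\top\lambda\big).
$$

Inserting this in (5) gives $\Xi^{(p)}=-(v^\top\Lambda v)^{(pp)}\nabla_{w^{(p)}}R$. By (8), with $s^0=s$, we have $v=\bar v-\sum_{j\ge0}Q^js^j$. Hence $\mathbb E_w[v^\top\Lambda v]=D(w)$. ∎

If (3) is evaluated at $w_{\ell,i-1}$, the derivative in (5) is taken in the direction $e$. Then $D=\mathbb E_w[v^\top\Lambda e]$, so the sum in (4) starts at $j=1$ and the last term of $D$ becomes $\bar v^\top\Lambda Q\bar v$. We still have $\gamma>0$ whenever some agent has two other neighbors whose columns in $A$ differ. This is true for Metropolis weights on every connected graph with $K\ge3$. With these replacements, the theorems below and their proofs are unchanged.

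### C. Implicit Bias

Put $\Sigma_c=\sum_k\phi_k^2\Sigma_k$ and $\partial^2\Phi[\Sigma]=\sum_{j,j'}\Sigma_{jj'}\partial_j\partial_{j'}\Phi$.

**Theorem 1 (Limiting dynamics).** Consider a smooth rule under Assumptions 2 and 3. Let $Z$ be the diffusion process

$$
dZ=\partial\Phi(Z)\,\Sigma_c(Z)^{1/2}dW+\tfrac12\partial^2\Phi(Z)[\Sigma_c(Z)]\,dt+\partial\Phi(Z)\,b(Z)\,dt,\qquad Z_0=\Phi(w_0). \tag{11}
$$

Suppose that its path on $[0,T]$ almost surely lies in a compact subset of $U$. Then $Z$ stays on $\Gamma$. For every agent $k$ and every $t\in(0,T]$, the iterate $w_{k,\lfloor t/\mu^2\rfloor}$ converges in distribution to $Z_t$ as $\mu\to0$.

*Proof.* See Appendix C. ∎

The first two terms of (11) are those of centralized SGD [8]. When $\phi$ is uniform, they have sizes $K^{-1/2}$ and $K^{-1}$. The coefficient $\gamma$ in (10) does not decay with $K$ on regular graphs.

**Corollary 1 (Layer dependence is essential).** Suppose that, on $\Gamma$, the gradients $\nabla J_k$ and the ranges of the $\Sigma_k$ are normal to $\Gamma$, as for regression with label noise at interpolation. Then any smooth rule that uses the same weights in all layers has the same limit as classical diffusion with matrix $A$.

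*Proof.* The rows of $v$ in (8) are normal to $\Gamma$. If the weights do not depend on $p$, then $\Xi$ is a linear combination of these rows, so $\partial\Phi\,\Xi=0$. ∎

**Corollary 2 (Product of layer norms).** Suppose that $\nabla J_k=0$ and $\Sigma_k=\sigma^2I$ on $\Gamma$, as for an interpolating model with injected isotropic noise. For DRT, the limit $Z$ is the Langevin diffusion on $\Gamma$ with generator $\frac{\sigma^2\|\phi\|^2}{2}(\Delta_\Gamma+\nabla_\Gamma\log\nu\cdot\nabla_\Gamma)$, where

$$
\nu(w)={\det}_+\big(\nabla^2J(w)\big)^{-1/2}\prod_{p=1}^L\big(\|w^{(p)}\|^2+\kappa\big)^{-\beta},\qquad \beta=\frac{2\gamma}{\|\phi\|^2}.
$$

Here $\det_+$ is the product of the nonzero eigenvalues. Classical diffusion with matrix $A$ gives the same formula with $\beta=0$.

*Proof.* We have $b_0=0$ and $D=\gamma\sigma^2I$. By [8, Lemma 4.5], the tangential part of $\partial^2\Phi[I]$ is

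$$
-\tfrac12\,\partial\Phi\,\partial^2(\nabla J)\big[(\nabla^2J)^\dagger\big]=-\tfrac12\nabla_\Gamma\log{\det}_+\nabla^2J .
$$

The normal part is the Itô correction of Brownian motion on $\Gamma$. Substituting in (11) gives the claim. ∎

On regular graphs with Metropolis weights and rule (3), $\beta\ge6K/7$. Thus, whatever the architecture, the preference for a small product of layer norms sharpens as agents are added.

## IV. Generalization Results

### A. Problem Setup

Let each layer have $m$ parameters, so that $d=mL$, and consider the model $\sum_p\langle x^{(p)},w^{(p)}\rangle$. A network linearized at initialization has this form. We take the features to be standard Gaussian.

The $n$ training inputs are the independent rows of $X\in\mathbb R^{n\times d}$, and each agent holds $n/K$ of them. The target $w^\star$ has unit norm and $r$ nonzero layers, each of norm at least $\alpha$. The agents do not know which layers these are.

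At each step, every agent independently draws one of its inputs $x$ uniformly. It observes $y=x^\top w^\star+\xi$, where $\xi$ is a fresh uniform sample from $\{-\sigma,\sigma\}$ and $\sigma>0$. It then uses the gradient $x(x^\top w-y)$. This is the label-noise protocol of [8]. We start from $w_0=0$ and assume $\rho=n/d\le1/16$.

The excess test error of $w$ is $\|w-w^\star\|^2$. The zero predictor has error one.

### B. Results and Discussion

**Theorem 2 (Sparse recovery by DRT diffusion).** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and suppose that

$$
\kappa\le\frac{\alpha^2\rho^2}{C},\qquad n\ge C\,(m+\log L)\Big(K+\frac{\rho^2}{\kappa}\Big). \tag{12}
$$

If $r=1$, the term $\rho^2/\kappa$ may be omitted. With probability at least $1-e^{-n/(CK)}$ over $X$, the following holds for every such target $w^\star$.

Let $T\ge C/(\gamma\sigma^2)$, $\delta\in(0,1)$ and $\mu\le c\,(\delta\kappa/d)^C$, where $c>0$ depends only on $[c_{\ell k}]$, $N$, $\sigma$ and $T$. Then, with probability at least $1-\delta$, DRT diffusion satisfies

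$$
\max_k\big\|w_{k,\lfloor T/\mu^2\rfloor}-w^\star\big\|\le10^3\,\frac{\kappa\sqrt r}{\alpha\rho}\le\frac nd . \tag{13}
$$

*Proof.* See Appendices D and E. ∎

For the lower bound, draw $w^\star$ by choosing $r$ layers uniformly and giving them independent, uniformly oriented vectors of norm $r^{-1/2}$. The proof is a standard dimension count, as in [18].

**Theorem 3 (Both kinds of adaptivity are necessary).** Consider recursion (1) in either of the following cases.

(a) The weights depend arbitrarily on the history, but are the same in all layers.

(b) The weights and step sizes depend arbitrarily on the layer, the time and $X$, but not on the labels or iterates.

Then $\mathbb E\|w_{k,i}-w^\star\|^2\ge1-n/d$ for all $k$, $i$ and step sizes.

*Proof.* Let $P$ be the orthogonal projection onto the row space of $X$. Note that $\mathbb Ew^\star=0$ and $\mathbb E\,w^\star w^{\star\top}=I/d$.

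In case (a), every iterate lies in the row space, by induction. The error is therefore at least $\mathbb E\|(I-P)w^\star\|^2=1-n/d$.

In case (b), induction gives $w_{k,i}=MXw^\star+\xi'$, where $M$ is a $d\times n$ matrix and $(M,X,\xi')$ is independent of $w^\star$. Given these variables, the expected error is at least $\|MX-I\|_F^2/d$. This is at least $1-n/d$, because $MX$ has rank at most $n$. ∎

The proof of (a) also covers centralized SGD, exact diffusion and gradient tracking, since their iterates stay in the row space.

*1) Sample complexity.* For $\alpha=r^{-1/2}$, take $\kappa=\rho^2/(Cr)$. Then $O((r+K)(m+\log L))$ inputs suffice for the last row of Table I. For fixed $m$, $r$ and $K$, DRT diffusion needs $O(\log d)$ inputs. The other rows need at least $d/2$ inputs to reach error $1/2$.

**Table I. Excess test error with $n$ inputs**

| Weights depend on layer | Weights depend on iterates | Error |
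|---|---|---|
| no | no | at least $1-n/d$ in expectation |
| yes | no | at least $1-n/d$ in expectation |
| no | yes | at least $1-n/d$ in expectation |
| yes | yes (DRT) | at most $(n/d)^2$ with high probability |

When $m\ge\log L$ and $K=O(r)$, the sample size is within a constant factor of the number $rm$ of nonzero parameters. When $r=1$, every sufficiently small $\kappa$ works, and the bound (13) tends to zero with $\kappa$.

*2) Topology.* The second term of $D$ in (10) can be large on sparse graphs. On a Metropolis ring, suppose that $\nabla J_k(w)=\cos(2\pi k/K)\,g_0$. This mode is an eigenvector of $Q$ with eigenvalue $\frac17+\frac67\cos(2\pi/K)$. Substitution in (4) gives

$$
\bar v^\top\Lambda\bar v=\tfrac7{12}\cot^2(\pi/K)\,g_0g_0^\top,
$$

which grows as $K^2$. This is consistent with the larger effect that [1] observed on sparse graphs with non-IID data, although it does not predict those accuracies.

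*3) Scope.* Theorem 1 applies to nonlinear models, in the small-step-size limit. The sample-complexity separation is proved for a model that is linear in its parameters, with persistent label noise. For $r>1$, it requires $\kappa$ to lie in the window (12). We have not optimized the polynomial bound on the number of steps.

## Appendix

### A. Proof of Lemma 1

Write $w=w_{c,i-1}$, $e=e_{i-1}$ and $\psi_{k,i}=w+\mu v_k$. As long as $e$ is bounded,

$$
v_k=e_k-\nabla J_k(w+\mu e_k)-s_{k,i}
=e_k-\nabla J_k(w)-s_{k,i}-\mu\nabla^2J_k(w)e_k+O(\mu^2).
$$

The weights sum to one, so

$$
w_{k,i}^{(p)}=w^{(p)}+\mu\sum_\ell a^{(p)}_{\ell k}(\mathbf 1w^\top+\mu v)\,v^{(p)}_\ell .
$$

Expanding the weights and using $A\phi=\phi$ gives

$$
w_{c,i}=w+\mu\sum_k\phi_kv_k+\mu^2\,\Xi(w;v)+O(\mu^3),\qquad e_i=Qv+O(\mu).
$$

Since $\sum_k\phi_ke_k=0$, these relations imply (6) and (7).

It remains to bound $e_i$. Choose a norm $\|\cdot\|_*$ in which $Q$ contracts by a factor $\lambda<1$. Let $C'$ bound the norm of $Q$ applied to the stochastic gradients when all agents are within distance one of $\mathcal K$. Put $E=(C'+1)/(1-\lambda)$. If $\|e_{i-1}\|_*\le E$, then for small $\mu$,

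$$
\|e_i\|_*\le\lambda E+C'+O(\mu)\le E .
$$

Since $e_0=0$, induction completes the proof. ∎

### B. Proof of Lemma 2

We use the Poisson-equation method [19]. Let $f_0(w,e)$ be the average of $f$ over $s$ alone, with covariances $\Sigma_k(w)$. The true covariances differ from these by $O(\mu)$. Along the iterates, $f-f_0$ is therefore a bounded martingale difference plus $O(\mu)$.

Let $\mathcal T_w$ be the transition operator of $e\mapsto Q(e-G(w)-s)$. Then

$$
\mathcal T_w^jf_0(w,e)=\mathbb E\,f_0\Big(w,\;Q^je-\sum_{l=1}^jQ^l\big(G(w)+s^l\big)\Big).
$$

The mean and covariance of the second argument converge geometrically to those of $e$ in (8), together with their derivatives in $w$. Since $f_0$ has degree at most two, the series

$$
\Psi(w,e)=\sum_{j\ge0}\big(\mathcal T_w^jf_0(w,e)-\bar f(w)\big)
$$

converges. Its sum has degree at most two in $e$, has smooth coefficients, and satisfies $f_0-\bar f=\Psi-\mathcal T_w\Psi$.

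Put $\Psi_i=\Psi(w_{c,i},e_i)$. By Lemma 1, the conditional mean of $\Psi_i$ given the past is $\mathcal T_w\Psi(w,e_{i-1})+O(\mu)$, with $w=w_{c,i-1}$. Consequently,

$$
f(w_{c,i-1},e_{i-1},s_i)-\bar f(w_{c,i-1})=\Psi_{i-1}-\Psi_i+\vartheta_i+O(\mu),
$$

where the $\vartheta_i$ are bounded martingale differences.

Sum this identity and multiply by $\mu^2$. The telescoping terms contribute $O(\mu^2)$ and the remainders contribute $O(\mu T)$. By Doob's inequality, the expected maximum of the stopped martingale is $O(\mu\sqrt T)$. ∎

### C. Proof of Theorem 1

Fix $\epsilon>0$. Choose a compact set $\mathcal C\subset U$ such that $Z$ stays in its interior on $[0,T]$ with probability at least $1-\epsilon$. The set $\mathcal C\cap\Gamma$ is compact, because $\Gamma$ is the fixed-point set of $\Phi$. Put $Y_i=\Phi(w_{c,i})$ and $\Delta(w)=\|w-\Phi(w)\|$.

*Step 1: the centroid stays near $\Gamma$.* If $z=\Phi(w)\in\mathcal C$ and $x=w-z$ is small, then

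$$
\partial\Phi(z)x=O(\|x\|^2),\qquad \nabla J(w)=\nabla^2J(z)x+O(\|x\|^2).
$$

The rank condition gives $\langle x,\nabla J(w)\rangle\ge c\|x\|^2$. Hence, for some $\Delta_0>0$, gradient flow contracts $\Delta$ exponentially in the compact tube $\{w:\Phi(w)\in\mathcal C,\ \Delta(w)\le\Delta_0\}$.

Choose $t_0$ so that flowing for time $t_0$ at least halves $\Delta$ in the tube and takes $w_0$ to a point with $\Delta\le\Delta_0/2$. Let $\mathcal K\subset U$ be a compact neighborhood of the tube and of this initial arc.

Divide time into windows of $\lceil t_0/\mu\rceil$ steps. By Azuma's inequality and a union bound, with probability $1-o(1)$, every partial sum of $\mu s_{c,i}$ within a window has norm at most $\mu^{1/3}$, up to time $\min(i_{\mathcal K},T/\mu^2)$.

On this event, consider a window that starts at $w_0$ or in the tube. By (7) and Grönwall's inequality, the centroid follows the gradient flow to within $O(\mu^{1/3})$ during that window. Induction over windows shows that, until $Y_i$ leaves $\mathcal C$, the centroid remains in $\mathcal K$ and

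$$
\Delta(w_{c,i})\le C\big(e^{-c\mu i}+\mu^{1/3}\big). \tag{14}
$$

*Step 2: increments of $Y$.* Apply Taylor's formula to (7) and use $\partial\Phi\,\nabla J=0$. With all functions evaluated at $w_{c,i-1}$,

$$
Y_i-Y_{i-1}=-\mu\,\partial\Phi\,s_{c,i}+\mu^2\partial\Phi\,F+\tfrac{\mu^2}{2}\partial^2\Phi\big[(\nabla J+s_{c,i})(\nabla J+s_{c,i})^\top\big]+O(\mu^3). \tag{15}
$$

The increments are $O(\mu)$, and their conditional covariance is $\mu^2\partial\Phi\,\Sigma_c\,\partial\Phi^\top+O(\mu^3)$.

Now sum the conditional means. By (14), the terms containing $\nabla J$ contribute $o(1)$. Lemma 2, applied to the average of $\partial\Phi\,F$ over $s$, replaces that term by $\partial\Phi\,b$. By (14) again, we may replace $w_{c,i}$ by $Y_i$ in all coefficients. Thus the accumulated conditional means and covariances agree with the time integrals of the coefficients of (11) along $Y$, up to errors that tend uniformly to zero in probability.

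*Step 3: passage to the limit.* We use the diffusion approximation theorem [20, Ch. 7, Thm. 4.1]. It gives weak convergence of paths when the jumps tend uniformly to zero, the accumulated conditional means and covariances converge as above, and the limiting martingale problem is well posed.

Cut off the drift and covariance of (11) smoothly outside a neighborhood of $\mathcal C$. The resulting problem is well posed, because a compactly supported, smooth, positive semidefinite matrix field has a Lipschitz square root [21, Thm. 5.2.3]. Once $Y$ leaves $\mathcal C$ or the centroid leaves $\mathcal K$, continue $Y$ by an Euler scheme with bounded innovations for the cut-off equation.

The continued process converges weakly to the cut-off diffusion. By the portmanteau theorem and Step 1, the continuation is used with probability at most $\epsilon+o(1)$. Letting $\epsilon\to0$ shows that $Y_{\lfloor\cdot/\mu^2\rfloor}$ converges to $Z$, which therefore lies on $\Gamma$. Finally, (14) and $w_{k,i}-w_{c,i}=O(\mu)$ transfer the convergence to every agent at each $t>0$. ∎

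### D. Global Analysis of the Limiting Flow

In this section, $z_p$ denotes layer $p$ of $z$, and $z_B$ denotes $z$ with the layers outside $B$ set to zero. The symbol $\lesssim$ hides absolute constants.

Let $\rho\in(0,1]$, let $\bar r$ be a positive integer, and let $P$ be an orthogonal projection such that

$$
\tfrac{\rho}{9}\|z\|^2\le\|Pz\|^2\le9\rho\|z\|^2\quad\text{whenever $z$ has at most $\bar r$ nonzero layers.} \tag{16}
$$

By duality, this implies

$$
\|(Px)_B\|^2\le9\rho\|x\|^2\quad\text{for all $x$ and all $|B|\le\bar r$.} \tag{17}
$$

Given symmetric matrices with $\frac12I\preceq M_p\preceq2I$, define

$$
g_p(z)=\frac{M_pz_p}{1+\|z_p\|^2}.
$$

**Lemma 4 (Recovery by the flow).** There is an absolute constant $C_1$ with the following property. Let $u$ have $r$ nonzero layers, each of norm at least $a\ge1600/\rho$. Suppose that either

(i) $\bar r\ge C_1\rho^2\|u\|^2$, or

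(ii) $r=1$ and $\bar r\ge C_1$.

On an interval $[0,t_1]$, let

$$
\dot z=-(I-P)g(z)+\eta,\qquad z(0)=Pu,
$$

where $\eta$ is Lipschitz, $P\eta=0$, and $\|\eta\|+\|\dot\eta\|\le\varepsilon:=1/\|u\|$ almost everywhere. Then $\|z(t)-u\|\le\|u\|$ throughout, and

$$
\|z(t)-u\|\le\frac{800\sqrt r}{\rho a}\qquad\text{for } C_1\|u\|^2\le t\le t_1 .
$$

The main difficulty is to show that few inactive layers ever reach the concave part of the penalty. Bounding an active set through restricted isometry is an idea used for convex sparse-recovery flows in [22].

*Proof.* Let $S$ be the support of $u$, and put

$$
h=z-u,\qquad h_*=\frac{800\sqrt r}{\rho a},\qquad \Theta=\sum_{p\notin S}\min(1,\|z_p\|^2).
$$

Then $Ph=0$ and $\|h(0)\|<\|u\|$. In both cases $r\le\bar r/2$, so $h_*^2\le r/4\le\bar r/8$. We will use the elementary bounds

$$
\langle g_p,z_p\rangle\ge\tfrac14\min(1,\|z_p\|^2),\qquad \|g_p\|\le\min\big(1,\,2\|z_p\|,\,2/\|z_p\|\big).
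$$

*Step 1: contraction when few layers are large.* Since $Ph=0$,

$$
\tfrac12\tfrac{d}{dt}\|h\|^2\le-\tfrac14\Theta+\big(\|g_S\|+\varepsilon\big)\|h\|. \tag{18}
$$

For $p\in S$, either $\|h_p\|\ge a/2$ or $\|z_p\|\ge a/2$. Hence $\|g_p\|\le(2\|h_p\|+4)/a$. Whenever $\|h\|\ge h_*$, this gives

$$
\|g_S\|+\varepsilon\le\frac{2\|h\|+5\sqrt r}{a}\le\frac{\rho\|h\|}{80}. \tag{19}
$$

Call $z$ *regular* if there is a set $B\supseteq S$ with $|B|\le\bar r$ and $\|z_p\|\le1$ for all $p\notin B$. For regular $z$,

$$
\tfrac\rho9\|h_B\|^2\le\|Ph_B\|^2=\|Ph_{B^c}\|^2\le\|h_{B^c}\|^2\le\Theta ,
$$

so $\rho\|h\|^2\le10\Theta$. Combining this with (18) and (19),

$$
\tfrac12\tfrac{d}{dt}\|h\|^2\le-\frac\Theta8\le-\frac{\rho\|h\|^2}{80}\qquad\text{if $z$ is regular and }\|h\|\ge h_*. \tag{20}
$$

At this rate, reducing $\|h\|$ from $\|u\|$ to $h_*$ takes time at most $80\rho^{-1}\log(\|u\|/h_*)\le160\|u\|^2$.

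Every $z$ with $\Theta<\bar r/2$ is regular. Since $\Theta\le\|h\|^2$, this includes the ball $\mathcal B=\{z:\|h\|^2\le\bar r/4\}$. Thus $\mathcal B$ is invariant, and inside it $\|h\|$ falls to $h_*$ at the rate (20) and does not exceed $h_*$ again. It remains to control the trajectory before it enters $\mathcal B$.

*Step 2: integral bounds in case (i).* Let $\mathcal L(t)$ be the set of layers outside $S$ whose norm has been at least $1/5$ at some time in $[0,t]$. Let $\tau$ be the first time that $z\in\mathcal B$, or $|\mathcal L(t)|\ge\bar r/4$, or $t=t_1$. We will show that $|\mathcal L(\tau)|<\bar r/4$.

Put $B=S\cup\bigcup_{t<\tau}\mathcal L(t)$. Then $|B|\le\bar r$, and before time $\tau$ all layers outside $B$ have norm at most $1/5$. Hence (20) holds on $[0,\tau)$. All integrals and suprema below are over $[0,\tau]$.

From (19) and (20) we obtain $\int\Theta\le4\|u\|^2$, $\|g\|^2\le5\Theta$ and $\varepsilon^2\tau\le160\le\rho^2\|u\|^2$. Set $f=Pg(z)$, so that $\dot z=-g+f+\eta$. Using (17),

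$$
\int\|f\|^2\lesssim\|u\|^2,\qquad \int\|f_B\|^2\lesssim\rho\|u\|^2 . \tag{21}
$$

Let $y_p=z_p/(1+\|z_p\|^2)$. Then

$$
\frac{d}{dt}\,\frac12\sum_{p\in B}\log(1+\|z_p\|^2)=\langle y_B,-g+f+\eta\rangle\le-\tfrac14\|y_B\|^2+(\|f_B\|+\varepsilon)^2 .
$$

The sum of logarithms is nonnegative and is initially at most $\|Pu\|^2\le9\rho\|u\|^2$. Therefore $\int\|y_B\|^2\lesssim\rho\|u\|^2$. Since $\|g_B\|\le2\|y_B\|$,

$$
\int\|\dot z_B\|^2\lesssim\rho\|u\|^2 . \tag{22}
$$

*Step 3: the force $f$ varies slowly.* The Jacobian $g'$ is block diagonal, with $\|g'\|\le2$. The Jacobian of $z_p\mapsto y_p$ is within $3\|z_p\|^2$ of the identity. Hence $\chi=\dot z_{B^c}$ satisfies

$$
\langle\chi,g'\chi\rangle\ge\big(\tfrac12-\tfrac6{25}\big)\|\chi\|^2\ge\tfrac14\|\chi\|^2 .
$$

Since $P\dot z=0$, (16) gives $\|P\chi\|\le3\sqrt\rho\,\|\dot z_B\|$. It also gives

$$
\|\dot f\|=\|Pg'\dot z\|\le2\|\chi\|+6\sqrt\rho\,\|\dot z_B\| .
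$$

Take the inner product of $\ddot z=-g'\dot z+\dot f+\dot\eta$ with $\chi$. Using $\dot f=P\dot f$ and Young's inequality,

$$
\tfrac12\tfrac{d}{dt}\|\chi\|^2\le-\tfrac14\|\chi\|^2+\|P\chi\|\,\|\dot f\|+\varepsilon\|\chi\|
\le-\tfrac18\|\chi\|^2+C\big(\rho\|\dot z_B\|^2+\varepsilon^2\big).
$$

Initially, $\|\chi(0)\|$ and $\|f(0)\|$ are at most $2\|Pu\|+\varepsilon\lesssim\sqrt\rho\,\|u\|$. Solving the differential inequality and using (22), we find a function $\zeta\ge0$ such that

$$
\|\dot f(t)\|\lesssim\sqrt\rho\,\|u\|e^{-t/8}+\zeta(t),\qquad\int\zeta^2\lesssim\rho^2\|u\|^2 .
$$

Put $I_f=\int\|f\|\,\|\dot f\|$. By (21) and the Cauchy–Schwarz inequality,

$$
I_f\lesssim\sqrt\rho\,\|u\|\sup\|f\|+\rho\|u\|^2 .
$$

We also have $\sup\|f\|^2\le\|f(0)\|^2+2I_f$. Together these imply $I_f\lesssim\rho\|u\|^2$.

*Step 4: counting layers.* Let $E$ be any set of at most $\bar r$ layers. The vectors $f$, $\dot f$ and $z(0)$ lie in the range of $P$, so (17) gives

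$$
\sum_{p\in E}\sup\|f_p\|^2\le\|f_E(0)\|^2+2\int\|f_E\|\,\|\dot f_E\|\le9\rho\big(\|f(0)\|^2+2I_f\big)\lesssim\rho^2\|u\|^2,
$$

and $\|z_E(0)\|^2\le81\rho^2\|u\|^2$.

A layer $p\in\mathcal L(\tau)$ either starts with norm at least $1/5$, or first reaches that norm with $\frac{d}{dt}\|z_p\|\ge0$. In the second case, at that time,

$$
\|f_p\|+\varepsilon\ge\frac{\langle g_p,z_p\rangle}{\|z_p\|}\ge\frac5{52},
$$

so $\|f_p\|\ge1/20$. Each layer of $\mathcal L(\tau)$ thus contributes at least an absolute constant to one of the two sums above.

It follows that $\min(|\mathcal L(\tau)|,\bar r)\lesssim\rho^2\|u\|^2$, with a constant independent of $C_1$. For large $C_1$, this forces $|\mathcal L(\tau)|<\bar r/4$. Hence (20) applies until the trajectory enters $\mathcal B$ or the interval ends. Step 1 now proves case (i).

*Step 5: case (ii).* Let $S=\{1\}$ and suppose $\|h\|\le\|u\|$. If $\Theta<\bar r/2$, then $z$ is regular and Step 1 applies. Suppose instead that $\Theta\ge\bar r/2$, and put $\theta=\|z_1\|/\|u\|$. The inequality $\|z-u\|\le\|u\|$ gives $\|z\|^2\le2\theta\|u\|^2$.

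The set $B=\{1\}\cup\{p:\|z_p\|>1\}$ has at most $\Theta+1$ elements. Split it into at most $4\Theta/\bar r$ groups of at most $\bar r$ layers. By (16) and Cauchy–Schwarz, $\|Pz_B\|^2\le36\rho\,\Theta\|z\|^2/\bar r$. Since $Pz=Pu$,

$$
\frac{\rho\|u\|^2}{9}\le2\|Pz_B\|^2+2\|z_{B^c}\|^2\le\frac{144\,\rho\,\theta\|u\|^2}{\bar r}\,\Theta+2\Theta .
$$

With $C_1\ge10^5$, this yields

$$
\Theta\ge\min\Big(\frac{\rho\|u\|^2}{36},\frac{\bar r}{2592\,\theta}\Big)\ge16\min\Big(\|u\|,\frac2\theta\Big)\ge16\,\|g_1\|\,\|h\| .
$$

Also $\varepsilon\|h\|\le1\le\Theta/16$. By (18), $\frac12\frac{d}{dt}\|h\|^2\le-\Theta/8\le-1$.

Thus $\|h\|$ decreases whenever $h_*\le\|h\|\le\|u\|$. Before reaching $h_*$, the trajectory spends time at most $\|u\|^2/2$ with $\Theta\ge\bar r/2$, and at most $160\|u\|^2$ otherwise. This proves case (ii). ∎

### E. Proof of Theorem 2

*Step 1: the design.* Let $P$ be the projection onto the row space of $X$. Let $X_k$ contain the inputs of agent $k$, and set

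$$
H_k=\frac Kn X_k^\top X_k,\qquad M_p=\sum_k\frac{\gamma_k}{\gamma}H_k^{(pp)},\qquad \bar r=\Big\lfloor\frac{n}{64(m+\log L)}\Big\rfloor .
$$

For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ [23, Thm. II.13]. We apply this three times, with union bounds.

- The singular values of $X$ lie in $[\sqrt d/2,3\sqrt d/2]$, except with probability $2e^{-d/32}$.
- Every submatrix formed by $\bar r$ layers has singular values in $[\sqrt n/2,3\sqrt n/2]$, except with probability $2L^{\bar r}e^{-n/32}$.
- Every $H_k^{(pp)}$ has spectrum in $[1/2,2]$, except with probability $2KLe^{-n/(128K)}$.

Condition (12) and $n\le d/16$ imply $K\le L$. For large $C$, the total failure probability is therefore at most $e^{-n/(CK)}$. Fix $X$ outside this event.

Since $P=X^\top(XX^\top)^{-1}X$, the first two bounds give (16). The third gives $\frac12I\preceq M_p\preceq2I$. By (12), the hypotheses of Lemma 4 on $u$ hold for

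$$
u=w^\star/\sqrt\kappa,\qquad a=\alpha/\sqrt\kappa .
$$

*Step 2: the drift.* Here $\Gamma=w^\star+\ker X$ and $\Phi(w)=w-P(w-w^\star)$. On $\Gamma$ we have $G=0$ and $\Sigma_k=\sigma^2H_k$. By (9) and (10),

$$
b(w)=-\frac{2\gamma\sigma^2}{\sqrt\kappa}\,g\big(w/\sqrt\kappa\big)\qquad(w\in\Gamma). \tag{23}
$$

*Step 3: quantitative approximation.* Stop the process when $\|w_{c,i}\|>4$ or $i=\lfloor T/\mu^2\rfloor$. Write $\mathrm{poly}$ for any quantity bounded by a fixed power of $d/\kappa$, times a constant that depends only on $[c_{\ell k}]$, $N$, $\sigma$ and $T$.

All constants in Lemmas 1 and 2 are $\mathrm{poly}$ here. Their proofs use only geometric sums of powers of $Q$, bounds on the noise, and finitely many derivatives of $J_k$, $\Sigma_k$ and the weights. The bounds for the noise, $J_k$ and $\Sigma_k$ follow from $\|X\|\le3\sqrt d/2$. For the weights, the factor $2^{L+1}$ in (3) cancels on normalization, and the logarithm of each score has derivatives of size $\mathrm{poly}$. Hence clipping is inactive within distance $1/\mathrm{poly}$ of consensus, and the normalized weights have derivatives of size $\mathrm{poly}$ there.

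Let $Y_i=\Phi(w_{c,i})$ and $\omega_i=w_{c,i}-Y_i=P(w_{c,i}-w^\star)$. The matrix $H=\sum_k\phi_kH_k$ has the same range as $P$ and satisfies $H\succeq\phi_{\min}P$. By (7),

$$
\omega_i=(I-\mu H)\omega_{i-1}-\mu s_{c,i}+O(\mathrm{poly}\cdot\mu^2),
$$

with every term in the range of $P$. Unroll this recursion. The squared bounds on the noise increments sum to at most $\mathrm{poly}\cdot\mu$. Azuma's inequality and a union bound then give, with probability at least $1-\delta/2$,

$$
\|\omega_i\|\le e^{-\phi_{\min}\mu i}+2\mu^{1/3} \tag{24}
$$

up to and including the stopping time.

The noise lies in the row space and $\Phi$ is affine. So (15) reduces to

$$
Y_i-Y_{i-1}=\mu^2(I-P)F(w_{c,i-1},e_{i-1},s_i)+O(\mathrm{poly}\cdot\mu^3).
$$

Apply Lemma 2 and Markov's inequality, and use (24) to replace $b(w_{c,i})$ by $b(Y_i)$. With probability at least $1-\delta$, both (24) and

$$
\max_j\Big\|Y_j-Pw^\star-\mu^2\sum_{i<j}(I-P)b(Y_i)\Big\|\le\mathrm{poly}\cdot\mu^{1/3}
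$$

hold up to the stopping time.

Rescale time by $t=2\gamma\sigma^2\mu^2i/\kappa$, and let $y(t)$ be the piecewise constant interpolation of $Y_i/\sqrt\kappa$. Put $V=-(I-P)g$. By (23),

$$
\sup_t\Big\|y(t)-Pu-\int_0^tV(y)\Big\|\le\mathrm{poly}\cdot\mu^{1/3}. \tag{25}
$$

*Step 4: application of Lemma 4.* We smooth $y$ by two Picard iterations:

$$
\tilde y(t)=Pu+\int_0^tV(y),\qquad z(t)=Pu+\int_0^tV(\tilde y).
$$

We have $\|V\|\le\sqrt L$, and the first two derivatives of $V$ are bounded by absolute constants. The time horizon is at most $2\gamma\sigma^2T/\kappa$. By (25), the curves $y$, $\tilde y$ and $z$ are therefore within $\mathrm{poly}\cdot\mu^{1/3}$ of each other.

Moreover, $\dot z=V(z)+\eta$, where

$$
\eta=V(\tilde y)-V(z),\qquad \dot\eta=V'(\tilde y)V(y)-V'(z)V(\tilde y).
$$

Thus $P\eta=0$, and for the stated step sizes,

$$
\|\eta\|+\|\dot\eta\|\le\mathrm{poly}\cdot\mu^{1/3}\le\sqrt\kappa=1/\|u\| .
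$$

Lemma 4 now applies. Its first conclusion and (24) give $\|w_{c,i}\|\le3+\mathrm{poly}\cdot\mu^{1/3}<4$, so the process is not stopped early. Since $T\ge C/(\gamma\sigma^2)$, the final rescaled time exceeds $C_1/\kappa=C_1\|u\|^2$. At $i=\lfloor T/\mu^2\rfloor$, the second conclusion, (24) and Lemma 1 give

$$
\|w_{k,i}-w^\star\|\le\sqrt\kappa\,\frac{800\sqrt r}{\rho a}+\mathrm{poly}\cdot\mu^{1/3}\le10^3\,\frac{\kappa\sqrt r}{\alpha\rho}.
$$

Finally, $\sqrt r\le1/\alpha$ and $\kappa\le\alpha^2\rho^2/C$, so the right side is at most $\rho$ when $C\ge10^3$. ∎
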